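# SHARP STRIDE THRESHOLDS FOR MEAN-SHIFT SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Brownian Smoothing samples posterior trajectories by shifting the mean of the Gaussian noise in an Euler simulator. With $K$ steps, its total variation guarantee is $O(K^{-1/2})$. We determine how far other shifts can improve this rate when only every $\ell$-th state is retained and the observation times are among the retained times. We consider stochastic differential equations of order $\nu$ with additive noise and analytic drift and log-likelihood, under growth and tail conditions. For the Euler posterior and informative observations, every control has error at least $cK^{-1/2}$ if $\ell\le\nu$. If $\ell\ge\nu+1$, a control of bounded energy achieves $C\exp(-cK^{1/\beta})$, where $\beta\ge1$ bounds the growth exponent of the drift's Jacobian. The same simulator reaches the continuous-time posterior at this rate if $\ell\ge\nu^2+1$, and no smaller stride works for the whole class. For $\beta=1$, which includes Lorenz–96, the exponential rate is optimal over the class. These results concern the best control for a fixed model and give no training guarantee.

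## 1 INTRODUCTION

Smoothing infers the path of a stochastic system from a complete record of noisy measurements (Särkkä, 2013). A numerical smoother advances on a fine time grid, but its output is often read on a coarser one. Accuracy on the full grid and accuracy at the retained times are therefore separate questions.

Exact simulation of diffusions has traditionally relied on rejection (Beskos et al., 2006). Samplers that take $K$ Gaussian steps avoid rejection at the price of a discretization error. In diffusion models, the path KL error of the standard sampler is of order $K^{-1}$ even for Gaussian data (Chen et al., 2023). Matching the full step covariance lowers it to $O(K^{-2})$ (Akhtar et al., 2026), and polylogarithmic step counts have been obtained by restoring rejection (Chen et al., 2026a). Both improvements change the noise that each step produces.

Brownian Smoothing (Anonymous, 2026) keeps that noise and learns only its mean. Under a curvature condition, its maximum likelihood control has a KL residual of order $K^{-1}$, which bounds the error of bounded path functionals by $O(K^{-1/2})$. Its authors attribute the residual to covariance changes and non-Gaussian structure that a mean shift cannot express, and they suggest richer corrections. This raises the question of whether richer corrections are needed at the retained times. Appendix A discusses related approaches.

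We answer this question for systems of order $\nu$ with additive noise and analytic coefficients, under Assumption 1 below. The answer changes abruptly with the stride $\ell$ between retained states. For $\ell\le\nu$ and informative observations, no control improves on $K^{-1/2}$, even with memory and extra randomness. For $\ell\ge\nu+1$, mean shifts reproduce the joint Euler posterior of the retained states with exponential or stretched exponential accuracy. For $\ell\ge\nu^2+1$, they also remove the Euler bias and reproduce the continuous-time posterior. In a first-order system, discarding every other state suffices for both targets.

The construction uses the noise of discarded steps as a random seed. Later shifts transport this seed to a deconvolution of the posterior, and their own Gaussian noise completes the convolution. The two thresholds are the first strides at which every required variance exceeds the variance that the simulator must inject.

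## 2 PROBLEM STATEMENT

Write the state as $x=(x^1,\dots,x^\nu)\in(\mathbb R^r)^\nu=\mathbb R^d$. We study

$$dX_t=b(X_t)\,dt+B\,dW_t,\qquad b(x)=(x^2,\dots,x^\nu,f(x)),\qquad X_0\sim p_0,\tag{1}$$

on $[0,T]$, where $B=(0,\dots,0,I_r)^\top$. We also write $b(x)=Nx+Bf(x)$. The case $\nu=1$ has full-rank noise, and $\nu=2$ has noise only in velocity. The record $Y$ consists of conditionally independent observations with densities $g_m(\cdot\mid X_{t_m})$ at times $0<t_1<\dots<t_M\le T$. It is *informative* if some $g_m(\cdot\mid x)$ is not constant in $x$.

**Assumption 1.** *There are $a,L>0$ and $\beta\ge1$ for which the following hold, where $\mathcal S=\{z\in\mathbb C^d:|\operatorname{Im}z|<a\}$.*

*(a) The drift $f$ extends holomorphically to $\mathcal S$, with $\|\nabla f(z)\|\le L(1+|z|)^\beta$. For real $x$, $x\cdot b(x)\le L(1+|x|^2)$.*

*(b) Each $g_m$ is positive. For every $y$, $\log g_m(y\mid\cdot)$ extends holomorphically to $\mathcal S$, with Hessian norm at most $L$.*

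*(c) $\mathbb E\exp(|X_0|^2/L)<\infty$.*

Condition (b) includes linear observations with Gaussian or independent Cauchy noise.

Let $\Delta=T/K$, and let integer subscripts refer to grid times. A *sampler* draws $X_0$ from any law depending on the record $y$ and then iterates

$$X_{k+1}=X_k+\Delta b(X_k)+\sqrt\Delta B\varepsilon_k,\qquad \varepsilon_k=\xi_k+\sqrt\Delta\,v_k.\tag{2}$$

The control $v_k$ may depend on $y$, on the past, and on extra randomness. The vector $\xi_k$ is standard Gaussian and independent of all of these. Brownian Smoothing uses *memoryless* controls $v_k(X_k,y_{>k})$, where $y_{>k}$ contains the observations after time $k\Delta$.

Fix a stride $\ell$ and retain the states indexed by $S=\{0,\ell,2\ell,\dots,K\}$. We consider only multiples $K$ of $\ell$ for which all observation times are retained. A *block* consists of the $\ell$ steps between consecutive retained states. A *block sampler* uses deterministic controls that depend only on $y_{>k}$ and on the states from the last retained one onward.

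There are two targets. The Euler target $p^{\mathrm E}$ is the posterior for the chain (2) with $X_0\sim p_0$ and $v=0$. The continuous target $p^{\mathrm C}$ is the posterior for (1). The error of a sampler $q$ is

$$\mathcal E^\star_\ell(q)=\mathbb E_Y\,\mathrm{TV}\big(p^\star(X_S\mid Y),\,q(X_S\mid Y)\big),\qquad\star\in\{\mathrm E,\mathrm C\},\tag{3}$$

where $Y$ is drawn from the corresponding model. This is the total variation distance between the two joint laws of $(X_S,Y)$. Constants $c,C>0$ may depend on the model and on $\ell$, but not on $K$. We write $\gamma_s$ for $\mathcal N(0,sI_r)$ and its density.

## 3 STRIDED MEAN SHIFTS

### 3.1 Coordinates on one block

Put $\underline t=t$ for the continuous target and $\underline t=\Delta\lfloor t/\Delta\rfloor$ for the Euler target. Both models then read

$$dX_t=NX_{\underline t}\,dt+B\,dV_t,\qquad V_t=W_t+\int_0^tf(X_{\underline s})\,ds.$$

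Thus the state is linear in $X_0$ and the total input $V$. For the block starting at $k\in S$, set $n=\nu-j$ and $U_j=\Delta^{-n-1/2}X^j_{k+\ell}$. Solving the linear equation gives

$$U_j=(\text{linear function of }X_k)+\Delta^{-1/2}\int_{k\Delta}^{(k+\ell)\Delta}P_n(k+\ell-t/\Delta)\,dV_t.\tag{4}$$

Here $P_n(s)=s^n/n!$ for the continuous target and $P_n(s)=\binom{\lfloor s\rfloor}{n}$ for the Euler target.

Let $\kappa_j$ be the squared distance in $L^2[0,\ell]$ from $P_n$ to the span of $P_{n+1},\dots,P_{\nu-1}$. When these distances are positive, Gram–Schmidt gives

$$\zeta_j=\kappa_j^{-1/2}(U_j-\bar U_j)=\int h_j\,dV,\qquad j=1,\dots,\nu.\tag{5}$$

The term $\bar U_j$ is linear in $(X_k,U_1,\dots,U_{j-1})$, and the scalar functions $h_j$ are orthonormal and supported on the block. Given $X_0$, the coordinates $\zeta_j$ of all blocks are in linear bijection with $X_S$.

We use the target's coordinates to describe the sampler as well. Within a block, write its total inputs as $e_i=\xi_{k+i}+\alpha_i$, where $\alpha_i=\sqrt\Delta\,(v_{k+i}+f(X_{k+i}))$. Suppose $\ell>\nu$. By the Euler form of (4), the last input that affects $U_j$ has index $i(j)=\ell-\nu+j-1$ and coefficient one. Hence

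$$\zeta_j=D_j+\sqrt{\theta_j}\,e_{i(j)},\qquad\theta_j=1/\kappa_j,\tag{6}$$

where $D_j$ is linear in $X_k$ and the earlier inputs. For the continuous target and $j=\nu$, equation (6) holds at every stride.

The sampler must therefore inject variance $\theta_j$ into a coordinate whose posterior variance is typically close to one. There is room to correct this coordinate when $\kappa_j>1$.

**Lemma 1** (Available variance)**.** *For the Euler target, all $\kappa_j$ exceed one if $\ell>\nu$. For the continuous target, $\kappa_\nu=\ell/\nu^2$, and all $\kappa_j$ exceed one if $\ell>\nu^2$.*

### 3.2 Deconvolving the posterior

Let $\mathcal V_j$ be generated by $Y$, the retained states up to $X_k$, and $\zeta_{<j}$. The next result shows that the conditional law of $\zeta_j$ is very close to a Gaussian convolution.

**Proposition 1.** *Suppose Assumption 1 holds, $\kappa_j>1$, and $K$ is large. For either target there is a law $\mu_j$, depending only on $(X_k,\zeta_{<j},Y_{>k})$, such that*

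$$\mathbb E\,\mathrm{TV}\big(\mathcal L(\zeta_j\mid\mathcal V_j),\,\mu_j*\gamma_{\theta_j}\big)\le Ce^{-cK^{1/\beta}},\qquad\mathbb E\,D_{\mathrm{KL}}(\mu_j\|\gamma_{1-\theta_j})\le C/K,\tag{7}$$

*uniformly over blocks. Moreover, $D_{\mathrm{KL}}(\mu_j\|\gamma_{1-\theta_j})\le CK$ always, and $\mu_j$ is a mixture of $\gamma_{1-\theta_j}$ and laws supported in $\{|w|\le C\sqrt K\}$.*

### 3.3 Complete sampling procedure

Let $\lambda_j$ be the conditional law of $D_j$ given $\mathcal V_j$ under the sampler. It depends only on shifts that have already been defined. For an absolutely continuous law $\mu$, let $T_\mu$ be the increasing triangular map from $\gamma_{1-\theta_j}$ to $\mu$. We choose

$$\alpha_{i(j)}=\theta_j^{-1/2}\big[T_{\mu_j}\big(T_{\lambda_j}^{-1}(D_j)\big)-D_j\big].\tag{8}$$

By (6), the sampler's conditional law of $\zeta_j$ is then exactly $\mu_j*\gamma_{\theta_j}$.

> **Algorithm 1** Strided mean shifts
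>
> **Input:** record $y$, stride $\ell$, laws $\mu_j$ from Proposition 1
>
> Draw $X_0$ from its target posterior.
>
> **For** each block, starting at $k$, and each step $i=0,\dots,\ell-1$:
>
> 1. If $i<\ell-\nu$, set $\alpha_i=0$. Otherwise compute $\alpha_i$ from (8).
> 2. Advance (2) with $v_{k+i}=\alpha_i/\sqrt\Delta-f(X_{k+i})$.
>
> **Return** $X_S$.

The procedure takes exactly $K$ simulator steps. It uses no weights, rejection, or change of step covariance.

## 4 THEORETICAL ANALYSIS

We treat the two targets in turn and then consider the role of memory and the optimality of the rate. Assumption 1 is in force throughout, and $K$ is sufficiently large. Appendix B contains the proofs.

### 4.1 Finite grid posterior

**Theorem 1** (Threshold for the Euler posterior)**.**

*(i) If $\ell\le\nu$ and the record is informative, every sampler satisfies $\mathcal E^{\mathrm E}_\ell(q)\ge cK^{-1/2}$.*

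*(ii) If $\ell\ge\nu+1$, some block sampler satisfies*

$$\mathcal E^{\mathrm E}_\ell(q)\le Ce^{-cK^{1/\beta}},\qquad\mathbb E_q\sum_{k<K}\Delta|v_k|^2\le C.\tag{9}$$

*(iii) If $\ell\ge\nu+1$, $f$ is affine, and the observations are linear with Gaussian noise, some block sampler has error zero.*

With $\ell=1$, part (i) and Pinsker's inequality give an averaged KL error of at least $c/K$. Anonymous (2026) proves this order for one scalar example. Part (i) extends it to every informative model in our class and to arbitrary controls.

Part (ii) shows that discarding one state in each block of length $\nu+1$ is already enough to escape this bound, provided the other interior states are discarded with it. Error $\epsilon$ then requires only $O(\log^\beta(1/\epsilon))$ steps, whereas part (i) requires order $\epsilon^{-2}$. The energy bound shows that the improvement does not come from growing shifts.

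The discarded states carry no further information about the record. Given $X_S$, their posterior law is the prior bridge law, because all observation times are retained. Redrawing them from that law would give a full path with the same error. By part (i), no mean-shift rollout can incorporate this final operation.

### 4.2 Continuous time posterior

The Euler posterior is itself an approximation. A sufficiently long stride lets the shifts correct that error too.

**Theorem 2** (Threshold for the continuous posterior)**.**

*(i) If $\ell<\nu^2$, then $\inf_q\mathcal E^{\mathrm C}_\ell(q)\to1$ as $K\to\infty$.*

*(ii) If $\ell=\nu^2$, $f=0$, and the record is informative, every sampler satisfies $\mathcal E^{\mathrm C}_\ell(q)\ge cK^{-1/2}$.*

*(iii) If $\ell\ge\nu^2+1$, some block sampler satisfies $\mathcal E^{\mathrm C}_\ell(q)\le Ce^{-cK^{1/\beta}}$. For $\nu=1$, it also satisfies the energy bound in (9). For affine $f$ and linear observations with Gaussian noise, some block sampler has error zero.*

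Thus $\nu^2+1$ is the least stride that gives high accuracy throughout the class. For a position–velocity system, stride three suffices for the Euler posterior, yet its error against the continuous posterior tends to one for every control. Stride five suffices for the continuous posterior.

### 4.3 Memory and the optimal rate

Algorithm 1 remembers the current block. This memory can be stored in the discarded states, so the error bounds also apply to the family optimized in Theorem 1 of Anonymous (2026).

**Proposition 2.** *The bounds $Ce^{-cK^{1/\beta}}$ in Theorems 1 and 2 are attained by memoryless controls, if the energy bounds are dropped.*

The final Gaussian step before an observation imposes a limit at every stride.

**Proposition 3.** *Suppose a component of some $Y_m$ equals a component of $X^\nu_{t_m}$ plus independent standard Cauchy noise. For either target, every stride, and every sampler, $\mathcal E^\star_\ell(q)\ge\frac14e^{-4K/T}$.*

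For $\beta=1$, such models therefore have optimal error $e^{-\Theta(K)}$ at and above the thresholds.

## 5 ANALYTIC CHECKS

### 5.1 A closed-form comparison with maximum likelihood

Consider the sharpness example of Anonymous (2026): $dX=dW$ and $Y=X_T+\tau\eta$, with $\eta$ standard Gaussian. The two targets agree. With $a_k=\tau^2+T-k\Delta$, the posterior transition over two steps is

$$X_{k+2}-y\mid X_k\ \sim\ \mathcal N\big((1-2\Delta/a_k)(X_k-y),\ 2\Delta(1-2\Delta/a_k)\big).$$

The maximum likelihood control is $u_k=(y-X_k)/a_k$. It gives the correct mean, but its variance is $\Delta[1+(1-\Delta/a_{k+1})^2]$. The ratio of the exact variance to this one is $1-\Delta/a_k+O(\Delta^2)$. Summing the Gaussian divergences, its KL error on the even states is

$$\frac\Delta8\Big(\frac1{\tau^2}-\frac1{\tau^2+T}\Big)+O(\Delta^2).$$

Discarding the odd states thus removes only half of the leading residual.

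Now suppose $2\Delta<\tau^2$. For even $k$, put $s_1=\sqrt{1-4\Delta/a_k}$ and $s_0=(1-2\Delta/a_k)/s_1$, and use

$$v_{k+i}=(1-s_i)(y-X_{k+i})/\Delta,\qquad i=0,1.$$

The mean multiplier is $s_0s_1$ and the variance is $\Delta(1+s_1^2)$, so both are exact. To leading order, this memoryless control applies no correction on the first step and twice the usual correction on the second. The likelihood objective misses it because that objective also scores the discarded state.

### 5.2 Benchmark systems

Table 1 applies the theorems to five systems used by Anonymous (2026). We fix their parameters and observation pattern and rescale the state to have unit noise. The Lorenz–96 nonlinearity is quadratic and conserves $|x|^2$, so $\beta=1$. The Double Well drift is cubic and dissipative, so $\beta=2$.

Table 1: **Sufficient strides and attainable errors for large $K$.**

| System | $\nu$ | Stride for $p^{\mathrm E}$ | Stride for $p^{\mathrm C}$ | Error |
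|---|---|---|---|---|
| Ornstein–Uhlenbeck | 1 | 2 | 2 | $0$ |
| Lorenz–96 | 1 | 2 | 2 | $Ce^{-cK}$ |
| Double Well | 1 | 2 | 2 | $Ce^{-c\sqrt K}$ |
| Integrated Langevin; damped wave | 2 | 3 | 5 | $0$ |

## 6 DISCUSSION AND LIMITATIONS

For the systems considered here, the Gaussian residual is unavoidable on the full grid but can be moved almost entirely into discarded states. At a sufficient stride, mean shifts already express the covariance changes and non-Gaussian structure of the posterior. This suggests training on the likelihood of the retained states.

Our controls are constructed from the posterior, and we do not show that they can be computed or learned efficiently. The constants are not tracked in dimension or observation strength. The memoryless controls in Proposition 2 can be very large, and we do not know whether one control can in general be memoryless, have bounded energy, and attain exponential accuracy. We have not proved that the rate is optimal for $\beta>1$ or for Gaussian observation noise. Multiplicative noise and general low-rank forcing, including the Kolmogorov flow benchmark, are outside our model.

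## A RELATED WORK

**Higher-order samplers.** Modified equations raise the weak order of a scheme by perturbing its coefficients (Abdulle et al., 2012). The stochastic sampler of Li et al. (2024) applies a correction between two half-steps of noise, which is the leading-order pattern in Section 5.1. Covariance matching improves the error of the full path (Akhtar et al., 2026). These methods have fixed polynomial orders. Rejection methods achieve high accuracy with explicit oracle costs (Chen et al., 2026a; 2026b). Our results give no such costs. They determine what a rollout with unchanged noise and no rejection can represent.

**Covariance steering.** Liu & Tsiotras (2024) characterize the covariances reachable by feedback in a noisy discrete-time linear system. Their constraints express the same obstruction as (6): noise that arrives too late cannot be cancelled. This is the closest earlier result for our linear–Gaussian statements. We treat entire conditional laws of nonlinear systems and identify the resulting strides and rates.

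**Flows and deconvolution.** A deterministic mean shift is a volume-preserving triangular transformation of the noise. Volume-preserving flows are not universal (Draxler et al., 2024), and auxiliary coordinates increase the expressivity of flows (Huang et al., 2020). Discarded states play a similar role here. Inverting a Gaussian convolution by imaginary displacements is classical (Hirschman & Widder, 1955), as is approximating smooth densities by corrected Gaussian mixtures (Kruijer et al., 2010). Lemma 2 gives a local version of this inversion that remains positive.

## B PROOFS

### B.1 Proof of Lemma 1

*Proof.* For the Euler target, $\kappa_j=\sum_{s=0}^{\ell-1}p(s)^2$ for a polynomial $p(s)=\binom sn-\sum_{n<m<\nu}c_m\binom sm$. Its degree is less than $\nu$, and $p(n)=1$. If $\ell>\nu$, it cannot vanish at all the other $\ell-1$ integers. Hence $\kappa_j>1$.

For the continuous target we use the Müntz distance formula (Borwein & Erdélyi, 1995). The squared distance in $L^2[0,1]$ from $s^n$ to the span of distinct powers $s^m$ is $(2n+1)^{-1}\prod_m\big(\frac{m-n}{m+n+1}\big)^2$. After rescaling, it gives

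$$\kappa_j=\frac{\ell^{2n+1}}{(2n+1)(n!)^2}\left(\frac{(2n+1)!}{\prod_{i=-n}^n(\nu+i)}\right)^2\ge\Big(\frac\ell{\nu^2}\Big)^{2n+1},$$

with equality when $n=0$. □

### B.2 A positive deconvolution lemma

**Lemma 2.** *Fix $r$ and $\theta\in(0,1)$. There are $\delta_0,\rho_0,c,C>0$ with the following property. Let $\rho\ge\rho_0$. Let $F$ be holomorphic near $\{z\in\mathbb C^r:|z|\le2\rho\}$ and real at real points, with*

$$\Gamma:=\sup_{|z|\le2\rho}|F(z)-F(0)|\le\delta_0\rho^2.$$

*Let $\pi$ have density proportional to $e^F\gamma_1$ on $\{|x|\le\rho\}$. There is a law $\mu$ on this ball, depending measurably on $F-F(0)$, such that*

$$\mathrm{TV}(\pi,\mu*\gamma_\theta)\le Ce^{-c\rho^2},\qquad D_{\mathrm{KL}}(\mu\|\gamma_{1-\theta})\le C(1+\Gamma^2)/\rho^2.$$

*Proof.* We write $z^2=\sum_iz_i^2$ and take $\delta_0$ small and $\rho_0$ large as needed.

**Centering.** Cauchy's estimates give $|\nabla F(0)|\le C\Gamma/\rho$ and $\|\nabla^2F\|\le\delta:=C\Gamma/\rho^2$ on $|z|\le\rho$. Thus $\nabla F$ is a contraction of the real ball of radius $\rho/2$. Its fixed point satisfies $|x_0|\le C\Gamma/\rho$.

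Define $H(z)=\frac12(x_0+z)^2-F(x_0+z)+\text{const}$, with $H(0)=0$. Then $\nabla H(0)=0$, and $\|\nabla^2H-I\|\le\delta$ on $|z|\le\rho/2$. The translate of $\pi$ by $-x_0$ has density proportional to $e^{-H}$, and $|x|^2/4\le H(x)\le|x|^2$ on its support.

**Positivity.** Put $\lambda=1/\theta-1$ and $Q=\{\eta\in\mathbb R^r:|\eta|_\infty\le\rho/(4\sqrt r)\}$. For a small constant $c_1$ and real $|w|\le c_1\rho$, define

$$m(w)=\int_Qe^{-H(w+i\eta)}\gamma_\theta(\eta)\,d\eta=(2\pi\theta)^{-r/2}\int_Qe^{\Psi(w+i\eta)}\,d\eta,$$

where $\Psi(z)=-H(z)+(z-w)^2/(2\theta)$. The symmetry $\eta\mapsto-\eta$ shows that $m$ is real.

We have $\|\nabla^2\Psi-\lambda I\|\le\delta$. The real critical point of $\Psi$ solves $z_w=w+\theta\nabla H(z_w)$. Since $\theta(1+\delta)<1$, it exists by contraction and satisfies $|z_w|\le C|w|$.

Move the real part of the contour from $w$ to $z_w$, one coordinate at a time. Cauchy's theorem leaves $2r$ boundary integrals. On each, $|\eta|\ge\rho/(4\sqrt r)$ and the real part $x$ satisfies $|x-z_w|\le Cc_1\rho$. Taylor's formula bounds the integrand by

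$$\exp\{\Psi(x)-(\lambda-\delta)|\eta|^2/2\}\le\exp\{\Psi(z_w)+Cc_1^2\rho^2-\lambda\rho^2/(64r)\}.$$

For small $c_1$, the boundary integrals total at most $Ce^{\Psi(z_w)-c\rho^2}$.

On the new contour,

$$\big|\Psi(z_w+i\eta)-\Psi(z_w)+\lambda|\eta|^2/2\big|\le\delta|\eta|^2/2.$$

Using $|e^u-1|\le e^{|u|}-1$ and writing $\delta'=\delta+e^{-c\rho^2}$, we obtain

$$m(w)=(1-\theta)^{-r/2}e^{\Psi(z_w)}(1+O(\delta'))>0.$$

The point $z_w$ minimizes $\Psi$ on the real ball. Replacing $H(x)$ by $|x|^2/2$ changes $\Psi(x)$ by at most $\delta|x|^2/2$, and the resulting quadratic is minimized at $w/(1-\theta)$. Both minimizers have norm $O(|w|)$. Hence $\Psi(z_w)=-|w|^2/(2(1-\theta))+O(\delta|w|^2)$, and

$$m(w)=(2\pi)^{r/2}\gamma_{1-\theta}(w)\exp\{O(\delta'(1+|w|^2))\}.\tag{10}$$

Extend $m$ by zero, let $\mu_0$ be its normalization, and let $\mu$ be the translate of $\mu_0$ by $x_0$. Equation (10) gives $\chi^2(\mu_0\|\gamma_{1-\theta})\le C(\delta^2+e^{-c\rho^2})$. The same bound holds for the KL divergence and for the squared mean of $\mu_0$. Translation therefore gives

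$$D_{\mathrm{KL}}(\mu\|\gamma_{1-\theta})\le C(\delta^2+e^{-c\rho^2}+|x_0|^2)\le C(1+\Gamma^2)/\rho^2.$$

**Convolution.** For real $|x|\le c_1\rho/2$,

$$(m*\gamma_\theta)(x)=\iint_{|x+\xi|\le c_1\rho,\ \eta\in Q}e^{-H(x+\xi+i\eta)}\gamma_\theta(\xi)\gamma_\theta(\eta)\,d\xi\,d\eta.$$

The domain contains the complex ball $|\xi+i\eta|\le c_1\rho/2$. The Gaussian weight is invariant under complex rotations, so the mean value property makes the integral over this ball $e^{-H(x)}(1+O(e^{-c\rho^2}))$.

Outside the ball, $|e^{-H(x+\xi+i\eta)}|\le e^{(1+\delta)|\eta|^2/2}$. Because $1+\delta<1/\theta$, this region contributes $O(e^{-c\rho^2})$.

Both $e^{-H}$ and $m*\gamma_\theta$ have mass $O(e^{-c\rho^2})$ on $|x|>c_1\rho/2$, the latter by (10). Their $L^1$ distance is therefore $O(e^{-c\rho^2})$ after decreasing $c$. Their total masses are bounded below, so normalization proves the total variation bound. Every operation in the construction is measurable in $F$. □

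### B.3 Proof of Proposition 1

*Proof.* We first establish tail bounds, then expose one coordinate of the path and apply Lemma 2.

**Tails.** Let $X^*=1+\sup_t|X_{\underline t}|$. For either target,

$$\Pr(X^*>u)\le Ce^{-cu^2},\qquad1\le u\le K^{1/(2\beta)}.\tag{11}$$

For the diffusion, Itô's formula and Assumption 1(a) show that

$$\exp\{\lambda_0e^{-Ct}|X_t|^2-Ct\},\qquad\lambda_0=\min(1,1/L),$$

is a nonnegative supermartingale for large $C$. This also excludes explosion.

For the Euler chain, $1+|x|\le K^{1/(2\beta)}$ implies $\Delta^2|b(x)|^2\le C\Delta(1+|x|^2)$. Thus $|x+\Delta b(x)|^2\le|x|^2+C\Delta(1+|x|^2)$. Together with

$$\mathbb E\,e^{\lambda|x+\sqrt\Delta B\xi|^2}\le(1-2\lambda\Delta)^{-r/2}e^{\lambda|x|^2/(1-2\lambda\Delta)},$$

this makes the same process a supermartingale on the grid, stopped when it leaves that region. The maximal inequality gives (11) in both cases.

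Let $s_m=\nabla_x\log g_m(Y_m\mid X_{t_m})$ and $s^*=\sum_m|s_m|$. Assumption 1(b) gives

$$g_m(y\mid x)\,e^{u\cdot\nabla_x\log g_m(y\mid x)}\le e^{L|u|^2/2}g_m(y\mid x+u).$$

Integration in $y$ yields $\mathbb Ee^{u\cdot s_m}\le e^{L|u|^2/2}$. Hence $s^*$ has sub-Gaussian tails, uniformly in $K$.

**Conditioning on all other coordinates.** Drop the index $j$. Put $\bar h_t=\int_0^th$ and $\omega=(X_0,Y,V-\zeta\bar h)$. By orthogonality, $\mathcal V\subset\sigma(\omega)$.

The equation for $V$ has a unique solution, and its drift is square integrable along every continuous path. Girsanov's theorem therefore makes its conditional law equivalent to Wiener measure (Liptser & Shiryaev, 2001, Chapter 7). Including the observations, the log density is

$$\int f(X_{\underline t})\cdot dV_t-\frac12\int|f(X_{\underline t})|^2dt+\sum_m\log g_m(Y_m\mid X_{t_m}).$$

Under Wiener measure, $\zeta$ is standard Gaussian and independent of $V-\zeta\bar h$. Thus the conditional law $\pi_\omega$ of $\zeta$ has density proportional to $e^{F_\omega}\gamma_1$, where $F_\omega$ is this log density as a function of $\zeta$.

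Replacing $V$ by $V+z\bar h$ replaces $X_t$ by $X_t+J_tz$. The matrix $J_t$ is deterministic, vanishes up to the start of the block, and satisfies $\|J_t\|\le C\|h\|_1\le C\sqrt\Delta$. Write $f_t^z=f(X_{\underline t}+J_{\underline t}z)$. The increment $G(z)=F_\omega(\zeta+z)-F_\omega(\zeta)$ equals

$$\begin{aligned}G(z)={}&\underbrace{\int(f^z_t-f^0_t)\cdot dW_t}_{\mathcal M(z)}-\frac12\int(f^z_t-f^0_t)^2dt+\int h(t)\,z\cdot f_t^z\,dt\\&+\sum_m\big[\log g_m(Y_m\mid X_{t_m}+J_{t_m}z)-\log g_m(Y_m\mid X_{t_m})\big].\end{aligned}\tag{12}$$

Choose $\rho=c_0\sqrt K$ so that $5\rho\sup_t\|J_t\|<\min(a,1)$. The right side of (12) has a holomorphic version on $|\operatorname{Im}z|<5\rho$. For $\mathcal M$, this follows after localization from Kolmogorov's continuity theorem, stochastic Fubini, and Morera's theorem.

Equation (12) holds almost surely for each real $z$. By Fubini's theorem, $F_\omega$ has a holomorphic version on the same strip for almost every $\omega$. For this version, (12) holds for all $z$ in the strip.

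**Size of the perturbation.** Let $\bar{\mathcal M}$ be the average of $|\mathcal M|$ over the complex ball $|z|\le4\rho$. On that ball,

$$|f^z_t-f^0_t|\le C(X^*)^\beta,\qquad|f^z_t|\le C(X^*)^{2\beta},\qquad|z|\,\|h\|_1\le C.$$

The last sum in (12) is at most $C(1+s^*)$ in modulus. If $|\zeta|\le\rho$, the submean inequality therefore gives

$$\Gamma(\omega):=\sup_{|z|\le2\rho}|F_\omega(z)-F_\omega(0)|\le2\sup_{|z|\le3\rho}|G(z)|\le C\big(\bar{\mathcal M}+(X^*)^{2\beta}+s^*\big).\tag{13}$$

For a small fixed $\eta>0$, consider the event

$$\mathcal A=\Big\{(X^*)^{2\beta}\le\eta K,\quad\bar{\mathcal M}+s^*\le\eta K,\quad\Big|\int h\,dW\Big|\le\rho/2\Big\}.$$

On $\mathcal A$, we have $|\zeta|\le\rho/2+C\eta\sqrt K\le\rho$ and $\Gamma\le C\eta K\le\delta_0\rho^2$.

Stop $\mathcal M(z)$ when $(1+|X_{\underline t}|)^{2\beta}$ first exceeds $\eta K$. Its real and imaginary parts then have quadratic variation at most $CK$, so $\mathbb E\exp(|\mathcal M(z)|^2/(CK))\le2$ after enlarging $C$. Jensen's inequality gives the same bound for the stopped average. By Itô's isometry and (11), this average also has bounded second moment. Combining these facts with the tail bounds and (13),

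$$\Pr(\mathcal A^c)\le Ce^{-cK^{1/\beta}},\qquad\mathbb E[\Gamma^2;\mathcal A]\le C.\tag{14}$$

**Averaging.** If $\Gamma(\omega)\le\delta_0\rho^2$, let $\mu_\omega$ be given by Lemma 2. Otherwise set $\mu_\omega=\gamma_{1-\theta}$. Restricting $\pi_\omega$ to the ball changes it by $\pi_\omega(|\zeta|>\rho)$ in total variation. Hence

$$\mathbb E\,\mathrm{TV}(\pi_\omega,\mu_\omega*\gamma_\theta)\le\Pr(\mathcal A^c)+Ce^{-cK}.$$

Lemma 2 bounds $D_{\mathrm{KL}}(\mu_\omega\|\gamma_{1-\theta})$ by $CK$ always. With (14), it bounds the expectation by $C/K$.

Set $\mu=\mathbb E[\mu_\omega\mid\mathcal V]$. Convexity of total variation and relative entropy proves (7) and the remaining bounds. Finally, $F_\omega-F_\omega(0)$ depends only on $X_k$, $Y_{>k}$, and the input increments after time $k\Delta$. The Markov property shows that $\mu$ depends only on $(X_k,\zeta_{<j},Y_{>k})$. □

### B.4 Proofs of the upper bounds in Theorems 1 and 2

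*Proof.* At the stated strides, $\ell>\nu$ and all $\kappa_j>1$ by Lemma 1.

We use the following facts about increasing triangular maps (Talagrand, 1996; Bogachev et al., 2005). For absolutely continuous $\mu$, the map $T_\mu$ from $\gamma_s$ to $\mu$ is invertible almost everywhere and satisfies

$$\int|T_\mu(w)-w|^2\gamma_s(dw)\le2s\,D_{\mathrm{KL}}(\mu\|\gamma_s).\tag{15}$$

It is built from conditional quantile functions, so it is jointly measurable in $w$ and in any parameter of $\mu$.

**The shifts are well defined.** Suppose first that the inputs $e_i$ are independent standard Gaussians. Given $(X_k,\zeta_{<j})$, the variable $U_j$ has covariance $\kappa_j^{\mathrm E}I_r$, where $\kappa_j^{\mathrm E}$ is the Euler value in Lemma 1. By (6), $D_j$ is conditionally Gaussian with covariance $\theta_j(\kappa_j^{\mathrm E}-1)I_r$, which is positive definite.

Under the sampler, the earlier inputs have a positive density given $(X_k,Y)$. Therefore $\lambda_j$ is absolutely continuous too. By induction it depends only on $(X_k,\zeta_{<j},Y_{>k})$. The law $\mu_j$ is absolutely continuous by Proposition 1. Thus (8) defines a block sampler.

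**Accuracy.** The sampler has the exact initial law and the conditional laws $\mu_j*\gamma_{\theta_j}$. Couple it to the target one coordinate at a time, using a maximal coupling until the first disagreement. There are $\nu K/\ell$ coordinates, so (7) bounds the error by $CKe^{-cK^{1/\beta}}$. Decreasing $c$ absorbs the factor $K$.

**Energy.** Suppose the target is Euler or $\nu=1$. In both cases the target's coordinates are the Euler coordinates. Under independent standard Gaussian inputs, $D_j$ then has law $\gamma_{1-\theta_j}$ and is independent of $(X_k,\zeta_{<j})$. The chain rule and data processing give

$$\mathbb E_qD_{\mathrm{KL}}(\lambda_j\|\gamma_{1-\theta_j})\le\frac12\sum_{i<i(j)}\mathbb E_q|\alpha_i|^2.$$

Also, $\mathbb E_qD_{\mathrm{KL}}(\mu_j\|\gamma_{1-\theta_j})\le C/K$. Indeed, this holds under the target, the divergence is at most $CK$, and the two laws of $(X_S,Y)$ are within $Ce^{-cK^{1/\beta}}$. Applying (15) to both maps in (8) gives

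$$\mathbb E_q|\alpha_{i(j)}|^2\le C/K+C\sum_{i<i(j)}\mathbb E_q|\alpha_i|^2.$$

Induction over the $\ell$ steps of a block yields $\mathbb E_q|\alpha_i|^2\le C/K$.

Since $\sqrt\Delta\,v_{k+i}=\alpha_i-\sqrt\Delta f(X_{k+i})$, it remains to bound the moments of the states. Let

$$\Xi=1+\max_{k\in S}|X_k|+\sqrt\Delta\max|\zeta_j|,$$

where the last maximum covers all blocks. This is a function of $X_S$. Under the target, $\Xi\le CX^*$ on the intersection of the events $\mathcal A$. Its moments on that event are bounded by (11).

Under the sampler, $\Xi\le C(1+|X_0|+\sqrt\Delta\sum|\zeta_j|)$. The last assertion of Proposition 1 gives $\|\Xi\|_{L^n(q)}\le C_nK$ for every $n$. The coupling above and Cauchy–Schwarz now show that $\mathbb E_q\Xi^n\le C_n$.

The inputs of a block are fixed linear combinations of its coordinates $\zeta_j$ and its first $\ell-\nu$ noises. Hence

$$|X_{k+i}|\le C\Big(\Xi+\sqrt\Delta\sum_{i'<\ell-\nu}|\xi_{k+i'}|\Big).$$

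It follows that $\mathbb E_q|f(X_{k+i})|^2\le C$, which proves the energy bound.

**Linear–Gaussian models.** Here (12) is quadratic in $z$, with a deterministic Hessian of norm at most $C\Delta$. Thus $\pi_\omega$ is Gaussian with covariance $\Sigma=I_r+O(\Delta)$. For large $K$, $\Sigma-\theta_jI_r$ is positive definite. Take $\mu_\omega$ to be the Gaussian with this covariance and the mean of $\pi_\omega$. The convolution identity is then exact, remains exact after averaging, and is realized by (8). □

### B.5 Proofs of the lower bounds in Theorems 1 and 2

*Proof.* We use one observation repeatedly. Suppose each of $n$ vectors in $\mathbb R^r$ is, given the past, a known vector plus a standard Gaussian. Then the sum of their squared norms stochastically dominates $\chi^2_{rn}$. This follows by successively comparing noncentral and central chi-squared laws.

**Strides below $\nu^2$.** Let $Q=\sum|\zeta_\nu|^2$ over the $n=K/\ell$ blocks, using the continuous coordinates. By (6), under every sampler $Q$ dominates $\theta_\nu\chi^2_{rn}$, where $\theta_\nu=\nu^2/\ell>1$.

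Under the target, $\zeta_\nu=\int h_\nu\,dW+\int h_\nu f(X_t)\,dt$. The first terms are independent standard Gaussians. By Bessel's inequality, the squared norms of the second terms sum to at most $\int_0^T|f(X_t)|^2dt$. Thus $Q/(rn)\to1$ in probability. The event $\{Q>(1+\theta_\nu)rn/2\}$ proves Theorem 2(i).

**An informative record predicts the noise.** We claim that in the continuous model there are $s<t$ and a bounded continuous $\psi$ with

$$\mathbb E\big[\psi(X_s,Y)\cdot(W_t-W_s)\big]>0.\tag{16}$$

Otherwise $\mathbb E[W_t-W_s\mid X_s,Y]=0$ for all $s<t$. By the Markov property, $W$ is then a martingale in the filtration generated by $X_0$, $Y$, and its own past. Lévy's characterization makes $W$ independent of $(X_0,Y)$.

Consequently $g_m(\cdot\mid X_{t_m})$, the law of $Y_m$ given $(X_0,W)$, depends only on $X_0$. The equivalence with Wiener measure in Appendix B.3 shows that $X_{t_m}$ has an almost everywhere positive density given $X_0$. Continuity then makes each $g_m(\cdot\mid x)$ constant in $x$, a contradiction.

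**Recoverable Gaussian inputs.** Theorems 1(i) and 2(ii) have a common structure. There are $n\le K$ functions $\eta_i$ of $X_S$ that equal $\int h_i\,dW$ under the target. The $h_i$ have unit norm, occupy consecutive time intervals, and satisfy $\int h_i=\sqrt\Delta$. Under a sampler, each $\eta_i$ is a known vector plus a fresh standard Gaussian.

For Theorem 1(i), take $\eta_i=\varepsilon_i$. To see that these are functions of $X_S$, write $Z_k=X_k^1$. The Euler state $X_k$ is in linear bijection with $(Z_k,\dots,Z_{k+\nu-1})$, where the same relation defines the values beyond $Z_K$. When $\ell\le\nu$, the retained windows cover all indices and determine the full path.

For Theorem 2(ii), take the coordinate $\zeta_\nu$ of each block. Here $V=W$ and $\kappa_\nu=1$. Since $h_\nu$ is the normalized residual of the constant function, $\int h_\nu=\sqrt{\Delta\kappa_\nu}=\sqrt\Delta$.

**The test.** Round $s,t$ up to retained times $s_K,t_K$, and put $\psi_K=\psi(X_{s_K},Y)$. For a small fixed $\tau>0$, let $a_i=\tau\sqrt\Delta\,\psi_K$ if $h_i$ is supported in $[s_K,t_K]$, and let $a_i=0$ otherwise. Under every sampler, $Q=\sum_i|\eta_i-a_i|^2$ dominates $\chi^2_{rn}$.

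Under the target, $Q=\chi+A$, where $\chi\sim\chi^2_{rn}$ and

$$A=\sum_i|a_i|^2-2\tau\,\psi_K\cdot\int\phi_K\,dW,\qquad\phi_K=\sqrt\Delta\sum_{\operatorname{supp}h_i\subset[s_K,t_K]}h_i.$$

We have $\sum_i|a_i|^2\le\tau^2T\|\psi\|_\infty^2$ and $\|\phi_K\|_2^2\le T$. The functions $\phi_K$ converge weakly in $L^2$ to $\vartheta\mathbf 1_{[s,t]}$, where $\vartheta=1$ in the first case and $\vartheta=1/\ell$ in the second.

The Euler paths converge uniformly in probability to the diffusion, since its drift is locally Lipschitz and it does not explode (Gyöngy, 1998). By Scheffé's lemma, integrating $\psi$ over the observations gives a bounded continuous function of finitely many states. This function converges strongly in $L^2$, while the stochastic integrals converge weakly. Hence $\mathbb E[\psi_K\cdot\int\phi_K\,dW]$ converges to $\vartheta$ times (16). For small $\tau$ and large $K$, we conclude that $\mathbb EA\le-g$ for some $g>0$ and that $\mathbb EA^2\le C$.

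Let $\Theta$ clip its argument to $[-J,J]$, where $J=\lambda\sqrt K$. Stochastic domination gives $\mathbb E_q\Theta(Q-rn)\ge\mathbb E\Theta(\chi-rn)$. Under the target, Cauchy–Schwarz and Chebyshev's inequality give

$$\begin{aligned}\mathbb E\Theta(Q-rn)&\le\mathbb E\Theta(\chi-rn)+\mathbb EA+\mathbb E\big[|A|;\ |\chi-rn|+|A|>J\big]\\&\le\mathbb E\Theta(\chi-rn)-g+C/\lambda.\end{aligned}$$

Fix $\lambda$ so that $C/\lambda\le g/2$. The test is a function of $(X_S,Y)$ with range of length $2J$. The error is therefore at least $g/(4\lambda\sqrt K)$. □

### B.6 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Fix $K$ and the sampler $q$ of Algorithm 1. Its shifts have finite second moments, by induction from (8) and Proposition 1. We approximate its retained law arbitrarily well by that of a memoryless sampler.

Index each block from zero and use the variables $Z_i$ of Appendix B.5. Step $i$ creates $Z_{i+\nu}$ with noise $\Delta^{\nu-1/2}\xi_i$, and the control can set its mean arbitrarily. Call $Z_\nu,\dots,Z_{\ell-1}$ *hidden*, since they belong to neither $X_0$ nor $X_\ell$.

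Let $c_n$ be finite-valued quantizers whose partitions increase to the Borel σ-field. Label the hidden value $Z_{i+\nu}$ with an integer $L_i$ that encodes $(c_n(X_0),\dots,c_n(X_i))$.

For $1\le i<\ell$, the newest hidden value in $X_i$ has label $L_{i'}$, where $i'=\min(i-1,\ell-\nu-1)$. The states $X_0,\dots,X_{i'}$ together with $X_i$ determine the block's history up to step $i$. Martingale convergence therefore gives

$$\alpha_i':=\mathbb E_q[\alpha_i\mid L_{i'},X_i,Y_{>k}]\longrightarrow\alpha_i\quad\text{in }L^2(q)\text{ as }n\to\infty.$$

Using $\alpha_i'$ in place of $\alpha_i$ changes the path law by relative entropy $\frac12\sum\mathbb E_q|\alpha_i-\alpha_i'|^2$. Fix $n$ so that this is as small as desired.

Now add $\Lambda L_i$ to the first coordinate of each hidden $Z_{i+\nu}$, leaving the other $Z$ values unchanged. Each added term is known before the corresponding noise is drawn. The modified process is thus a sampler with the same retained states.

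If all unmodified hidden values have norm less than $\Lambda/2$, rounding recovers every label in the current modified state. It then recovers the unmodified state, the shift $\alpha_i'$, and the next label. These determine the required control. At step zero, the control depends only on $X_0$ and needs no decoding.

Applying this decoding rule on all paths defines a memoryless control. Driven by the same noise, it agrees with the modified sampler except on an event whose probability tends to zero as $\Lambda\to\infty$. □

*Proof of Proposition 3.* Let $R$ be the difference between the specified components of $Y_m$ and $X^\nu_{t_m}$. Under the target, $\mathbb E\cos(uR)=e^{-u}$ for $u>0$. Under any sampler, $R$ contains an independent Gaussian term of variance $\Delta$ from the last step, so $|\mathbb E_q\cos(uR)|\le e^{-\Delta u^2/2}$. Taking $u=4/\Delta$ gives

$$2\,\mathcal E^\star_\ell(q)\ge e^{-4/\Delta}-e^{-8/\Delta}\ge\tfrac12e^{-4K/T}$$

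for large $K$. □
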